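# The Minimax Regret of Bandits with General Reward Classes via Single-Arm Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constants, the minimax regret of the stochastic $K$-armed bandit whose reward distributions come from a general known class. We assume only that the class is dominated and that its means form a bounded interval. At horizon $T$, the regret has the order of $\inf_{h>0}\{Th+K\Gamma(h)\}$, where $\Gamma$ is defined by fixed-sample hypothesis tests on one arm. It follows that $K$ arms cost as much as $K$ single-armed problems with horizon $T/K$. For convex classes, which may differ across arms, we obtain an explicit formula in terms of the Hellinger distance. An example shows that pairwise Hellinger distances do not determine the regret without convexity. Our policy uses each observation only once, so the results extend to differential privacy. For rewards in $[0,1]$ and $\varepsilon\le1$, the minimax regret of $\varepsilon$-private policies has order $\min\{T,\sqrt{KT}+(K/\varepsilon)\log(e+\varepsilon T/K)\}$, which closes the logarithmic gaps between the known bounds.

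## 1. Introduction

The stochastic multi-armed bandit (MAB) problem is the basic model of learning from one's own decisions. In each of $T$ rounds, a decision maker pulls one of $K$ arms and sees a draw from that arm's unknown distribution. Regret measures the expected loss against an oracle that knows the best arm. The minimax regret is the smallest bound on this loss that a policy can guarantee for all distributions considered possible.

Which distributions are possible depends on the application. Clicks are binary, insurance claims may have only a few finite moments, and completion times have a hard lower limit. In medical studies, the outcomes must also remain private. These assumptions lead to different regret rates, and sharp rates have so far been established one model at a time.

Neighboring problems have general answers. For a fixed instance and a growing horizon, Burnetas and Katehakis (1996) give one lower bound for all reward classes. For estimating a linear functional over a convex class, Donoho and Liu (1991) express the minimax rate through a modulus of continuity. For minimax regret, the general upper and lower bounds differ by factors that grow with the horizon, the number of arms, or the size of the class. This leaves the following question:

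> *Given a class of reward distributions, what is its minimax regret, up to a constant that depends on neither the class, the number of arms, nor the horizon?*

We answer it in terms of tests on a single arm. Fix a resolution $h>0$. For each $x\ge h$, count the observations needed to distinguish means that are $x$ apart. A poor arm may pass the test with constant probability, but a good arm may fail it only with probability of order $h/x$. Charge $x$ per observation, and let $\Gamma(h)$ be the largest total charge. The minimax regret $V_K(T)$ satisfies

$$
\frac1{128}\inf_{h>0}\{Th+K\Gamma(h)\}\le V_K(T)\le 500\inf_{h>0}\{Th+K\Gamma(h)\}.
$$

This requires no tail condition, parametric form, or bound on the size of the class.

For the lower bound, we extract a test for every arm from an arbitrary bandit policy. For the upper bound, we turn arbitrary tests into arm indices. The difficulty is that a test need not become more reliable when the true mean is far from the tested level. Moreover, a union bound over levels or rounds would lose a logarithmic factor. We let each arm adjust its own step size, taking larger steps after a failure and smaller steps after a pass. Counting the returns to each step size then controls both index errors.

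The characterization has three consequences. First, the dependence on the number of arms is universal: $V_K(T)$ has the order of $K$ times the regret of one unknown arm against a known arm over $T/K$ rounds. Second, for a convex class,

$$
V_K(T)\asymp T\sup\{\mu(Q)-\mu(P):\ \mathrm H^2(P,Q)<K/T\},
$$

where $\mu$ is the mean, $\mathrm H$ is the Hellinger distance, and $P,Q$ range over the class. Third, we obtain the exact order of the minimax regret under differential privacy.

Section 2 discusses earlier work. Section 3 defines the testing cost, and Section 4 constructs the index. Section 5 states and proves the characterization. Section 6 derives explicit rates. The remaining proofs are in the appendix.

## 2. Literature review

We first discuss how policies are built for different reward classes, and then what is known about their optimality. Lattimore and Szepesvári (2020) give a general account, in which the models studied here are called unstructured.

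### 2.1. Policies for general rewards.

MOSS attains the order $\sqrt{KT}$ for bounded rewards by using an error probability of about $nK/T$ after $n$ observations (Audibert and Bubeck 2009). Our error probability $h/x$ plays the same role, and we use their decomposition of regret at half the gap. Bubeck, Cesa-Bianchi, and Lugosi (2013) turn robust mean estimators into policies for heavy tails, at the cost of a logarithmic factor. Wei and Srivastava (2021) remove that factor under a raw moment bound.

The closest construction is that of Liu, Wang, Kuhn, and Wiesemann (2026). They build a nonincreasing index from single-arm stopping rules against known rewards, and they bound MAB regret by the errors of those rules. We also use this principle of ranking arms by comparisons with known levels. Their analysis relies on Bernoulli concentration and gives an upper bound of order $\sqrt{KT}$ for bounded rewards.

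Our step-size rule is related to noisy binary search with backtracking (Feige et al. 1994). Using disjoint batches of observations is a standard device in private bandits (Sajed and Sheffet 2019).

### 2.2. Characterizations of optimal regret.

The bounds of Lai and Robbins (1985) and Burnetas and Katehakis (1996) concern fixed instances. The most general finite-horizon theory is based on the decision-estimation coefficient (Foster et al. 2021, 2023). It also covers structured problems, but its upper and lower bounds are separated by the complexity of estimating the model and by logarithmic factors. For convex classes, the estimation term can be replaced by the logarithm of the number of decisions or of a fractional covering number (Foster et al. 2022, Chen et al. 2024). In our setting, that term is $\log K$. To our knowledge, no constant-factor characterization was known for general reward classes, even convex ones.

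Our lower bound uses instances with one good arm, as in Auer et al. (2002). It embeds a single-arm problem among independently simulated arms, as in direct-sum arguments (Bar-Yossef et al. 2004). Our formula for convex classes is a counterpart of the estimation results of Donoho and Liu (1991) and Juditsky and Nemirovski (2009).

Private stochastic bandits were introduced by Mishra and Thakurta (2015). Sajed and Sheffet (2019) obtain regret $O(\sqrt{KT\log T}+K\log T/\varepsilon)$. Azize and Basu (2022) prove a minimax lower bound of order $\sqrt{KT}+K/\varepsilon$, and Shariff and Sheffet (2018) show that a logarithmic privacy term is unavoidable for large $T$. Azize et al. (2025) determine the fixed-instance asymptotics for Bernoulli rewards. Theorem 3 gives the minimax order for all $K$, $T$, and $\varepsilon\le1$.

## 3. The Single-Arm Testing Problem and Its Cost

This section defines the testing cost and shows that every policy must pay it. Random variables carry a tilde, and $[K]=\{1,\ldots,K\}$. We write $a\asymp b$ when $a/b$ lies between two positive universal constants.

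### 3.1. Reward classes and tests

Let $K\ge2$ and $T\ge1$. Arm $k$ has a known class $\mathcal P_k$ of probability laws on a measurable space $\mathcal Z$ and a known value function $\mu_k:\mathcal P_k\to\mathbb R$. Usually $\mu_k(P)$ is the mean of $P$, but we do not require this.

**Assumption 1.** There is a bounded interval $I$ of length $L>0$ such that $\mu_k(\mathcal P_k)=I$ for every $k$.

**Assumption 2.** Each $\mathcal P_k$ is dominated by a $\sigma$-finite measure.

An instance is a vector $\mathbf P\in\prod_k\mathcal P_k$. Arm $k$ produces i.i.d. observations with law $P_k$, independently of the other arms. A policy $\pi$ selects arms using past observations and independent randomization. Let $\tilde n_k$ be the number of pulls of arm $k$, and let $\Delta_k=\max_i\mu_i(P_i)-\mu_k(P_k)$. The regret and the minimax regret are

$$
R_T(\pi,\mathbf P)=\sum_{k=1}^K\Delta_k\,\mathbb E[\tilde n_k],
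\qquad
V_K(T)=\inf_\pi\sup_{\mathbf P}R_T(\pi,\mathbf P).
$$

An $n$-sample *test* is a measurable function $\varphi:\mathcal Z^n\to[0,1]$, which gives the probability that the arm passes. We write $P^n\varphi$ for its expectation under $n$ independent draws from $P$. For a level $s\in\mathbb R$ and a width $x>0$, we call $\varphi$ an *$(s,x,\delta)$-test* for arm $k$ if

$$
\begin{aligned}
Q^n(1-\varphi)&\le\delta &&\text{for all }Q\in\mathcal P_k\text{ with }\mu_k(Q)\ge s+x/2,\\
P^n\varphi&\le 1/16 &&\text{for all }P\in\mathcal P_k\text{ with }\mu_k(P)\le s-x/2.
\end{aligned}
\tag{1}
$$

We call these two sets of laws the *upper set* and the *lower set*. Let $m_k(s,x,\delta)\in\{0,1,\ldots,\infty\}$ be the least $n$ for which such a test exists. It is zero when either set is empty. A test may ignore observations, so every larger $n$ also suffices.

The *testing cost* at resolution $h>0$ is

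$$
\Gamma_k(s,h)=\sup_{x\ge h}\ x\,m_k\Big(s,x,\frac{h}{16x}\Big),
\qquad
\Gamma_k(h)=\sup_{s\in\mathbb R}\Gamma_k(s,h).
\tag{2}
$$

An observation from an arm with gap $x$ costs $x$. Overlooking an advantage of $x$ with probability $h/x$ costs $h$ per round. This explains the two occurrences of $x$ in (2).

Under Assumption 1, $\Gamma_k(s,h)=0$ for $s\notin I$. We also have

$$
\Gamma_k(h)\ge L\qquad\text{for }0<h<L.
\tag{3}
$$

Indeed, if $s$ is the midpoint of $I$ and $h\le x<L$, then both sets in (1) are nonempty, and the test needs at least one observation.

### 3.2. A lower bound in the presence of a known arm

A *known arm* has a fixed law and a fixed value. When a known arm is available, the testing costs of the other arms add up.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold. Consider the bandit formed by the arms in a set $A\subseteq[K]$ and one known arm with value $s\in I$. If a policy has regret at most $v>0$ over $T$ rounds on every instance, then*

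$$
\sum_{k\in A}\Gamma_k(s,64v/T)\le32v.
$$

The proof is in Appendix A.1. It treats the event that an arm is pulled more than $n$ times as an $n$-sample test.

## 4. From Single-Arm Tests to Arm Indices

We now consider one arm with value $\mu\in I$ and omit the subscript $k$. Fix $0<h<L$, and suppose that $\gamma=\Gamma(h)$ is finite. This section uses only Assumption 1.

### 4.1. Trials at a given scale

Let $J\ge0$ be the largest integer with $2^Jh\le L$. For every integer *scale* $j\ge-J$, define

$$
x_j=2^{\max\{-j,0\}}h,\qquad M_j=4\cdot2^{\max\{j,0\}},\qquad w_j=\frac{M_j\gamma}{x_j}=\frac{4\gamma}{h}\,2^j.
$$

As $j$ increases, the step $x_j$ halves until it reaches $h$. After that, the number of repetitions $M_j$ doubles.

A *trial at $(c,j)$* runs $M_j$ independent copies of a $(c-3x_j/2,\ x_j,\ h/(16x_j))$-test. Each copy uses $\lfloor\gamma/x_j\rfloor$ fresh observations. This number suffices by (2) and is positive by (3). The trial fails if at least half of the copies fail, and it passes otherwise. It uses at most $w_j$ observations, and we call $w_j$ its *weight*.

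**Lemma 1.** *If $\mu\le c-2x_j$, a trial at $(c,j)$ passes with probability at most $1/16$. If $\mu\ge c-x_j$, it fails with probability at most $\delta_j=4^{-|j|}/16$.*

### 4.2. The index and its two errors

The state of the arm consists of an index $c$ and a scale $j$. It starts at $(\sup I,-J)$. After a trial at $(c,j)$, the new state is

$$
\begin{cases}
(c,\ j+1)&\text{if the trial passes},\\
(c-x_j,\ \max\{j-1,-J\})&\text{if the trial fails}.
\end{cases}
\tag{4}
$$

The index never increases. Only countably many states can occur, so the choice of tests raises no measurability issue.

Let this process run forever on the arm's observation sequence, and let $(\tilde c_r,\tilde j_r)$ be its state before trial $r$. The largest underestimation is $\tilde u=\sup_r(\mu-\tilde c_r)_+$. To measure overestimation, let $\tilde n(y)$ be the total number of observations used by trials with $\tilde c_r\ge\mu+y$.

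**Proposition 2.** *For every law in the class and every $y\ge2h$,*

$$
\mathbb E[\tilde u]\le\frac h3,\qquad \mathbb E[\tilde n(y)]\le\frac{250\gamma}{y}.
$$

Both bounds use the fact that the process cannot return to a scale without lowering the index by at least half of that scale's step. Appendix A.2 proves Lemma 1 and Proposition 2.

## 5. The Multi-Armed Policy and the Minimax Regret

### 5.1. The test-based index policy

All arms use the same resolution $h$, and arm $k$ uses $\gamma=\Gamma_k(h)$. The policy $\pi_h$ is defined as follows.

**Algorithm 1 (test-based index policy).**

1. Give every arm the state $(\sup I,-J)$.
2. Select an arm with the largest index, breaking ties by arm number.
3. Run one trial on that arm at its current state, and update the state by (4).
4. Return to step 2. Stop as soon as $T$ pulls have been made, even during a trial.

### 5.2. The characterization

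**Theorem 1.** *Under Assumptions 1 and 2, for all $K\ge2$ and $T\ge1$,*

$$
\frac1{128}\inf_{h>0}\Big\{Th+\sup_s\sum_{k=1}^K\Gamma_k(s,h)\Big\}
\le V_K(T)\le
\inf_{h>0}\Big\{5Th+500\sum_{k=1}^K\Gamma_k(h)\Big\}.
\tag{5}
$$

*The upper bound does not need Assumption 2. If all arms have the same class and value function, then*

$$
V_K(T)\asymp\inf_{h>0}\{Th+K\Gamma(h)\}.
\tag{6}
$$

For a common class, let $V^{\rm one}(n)$ be the minimax regret over $n$ rounds with one unknown arm and one known arm, maximized over the known value $s\in I$.

**Corollary 1.** *For a common class satisfying Assumptions 1 and 2, and all $T\ge K\ge2$,*

$$
V_K(T)\asymp K\,V^{\rm one}(\lceil T/K\rceil)\asymp K\,V_2(\lceil T/K\rceil).
$$

Thus, a rate proved for two arms determines the rate for any number of arms.

**Remark 1.** The requirement that the values form an interval cannot simply be dropped. For the class $\{\mathcal N(0,1),\mathcal N(1,1)\}$, the testing cost grows like $\log(1/h)$. Yet the regret is $O(K)$, because the optimal mean and the gap are known whenever regret is possible (Bubeck, Perchet, and Rigollet 2013).

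**Remark 2.** When the classes differ, the two sides of (5) take the sum and the supremum over $s$ in different orders. Theorem 2 gives matching bounds for convex classes. We do not claim that they match for arbitrary different classes. We have not optimized the constants, and the running time of the policy depends on that of the tests.

### 5.3. Proof of Theorem 1

*Upper bound.* If $h\ge L$, every policy has regret at most $TL\le Th$. We may therefore assume that $h<L$ and that every $\Gamma_k(h)$ is finite.

Assign each arm an infinite observation sequence and its own randomization in advance. Under $\pi_h$, each arm follows an initial segment of the process in Section 4.2. Fix an optimal arm with value $\mu^\star$, and let $\tilde u$ be its largest underestimation. The selected arm has the largest index, so its index is always at least $\mu^\star-\tilde u$.

Pulls of arms with $\Delta_k\le\max\{4h,2\tilde u\}$ contribute at most $T(4h+2\tilde u)$ in total. Any other pull of an arm $k$ belongs to a trial that starts with an index of at least

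$$
\mu^\star-\tilde u\ge\mu_k(P_k)+\Delta_k/2.
$$

There are at most $\tilde n_k(\Delta_k/2)$ such pulls, where $\tilde n_k(\cdot)$ is the count from Section 4.2 for arm $k$. Proposition 2 gives

$$
R_T(\pi_h,\mathbf P)\le T\big(4h+2\,\mathbb E[\tilde u]\big)+\sum_{k:\Delta_k>4h}\Delta_k\,\mathbb E[\tilde n_k(\Delta_k/2)]
\le5Th+500\sum_k\Gamma_k(h).
$$

*Lower bound.* Take $v>V_K(T)$ and a policy with worst-case regret at most $v$. Put $h=64v/T$, and fix $s\in I$. By Assumption 1, we can make arm 1 a known arm with value $s$. Proposition 1 then gives $\sum_{k\ne1}\Gamma_k(s,h)\le32v$. The same argument applies with arm 2 as the known arm. Adding the two inequalities yields

$$
\sum_{k=1}^K\Gamma_k(s,h)\le64v=Th.
\tag{7}
$$

This also holds for $s\notin I$, where the left side is zero. Hence the first infimum in (5) is at most $128v$. Now let $v\downarrow V_K(T)$.

For a common class, $\sup_s\sum_k\Gamma_k(s,h)=K\Gamma(h)$, which gives (6). ∎

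## 6. Explicit Minimax Rates

The results of this section are proved in Appendices A.4–A.6.

### 6.1. Convex classes

Write $\mathrm H^2(P,Q)=1-\int\sqrt{dP\,dQ}$, and define

$$
d_k(x)=\inf\{\mathrm H^2(P,Q):\ P,Q\in\mathcal P_k,\ \mu_k(Q)-\mu_k(P)\ge x\}.
$$

We use the conventions $\inf\varnothing=\infty$, $1/\infty=0$, and $1/0=\infty$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, each $\mathcal P_k$ is convex, and each $\mu_k$ is affine. Let*

$$
h^\star=\inf\Big\{h>0:\ \sum_{k=1}^K\frac1{d_k(h)}\le T\Big\}.
$$

*Then $Th^\star/192\le V_K(T)\le2005\,Th^\star$. For a common class,*

$$
h^\star=\sup\{\mu(Q)-\mu(P):\mathrm H^2(P,Q)<K/T\}.
$$

**Example (different tails on different arms).** Let $\mathcal P_k$ consist of all laws with a Lebesgue density and $\int|z|^{p_k}dP\le1$, where $p_k\in(1,2]$. Let the value be the mean. For $T>K$, we obtain $V_K(T)\asymp Th_0$, where $h_0$ solves

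$$
\sum_{k=1}^K h_0^{-p_k/(p_k-1)}=T.
$$

The constants do not depend on the exponents. Equal exponents recover the known rate $K^{1-1/p}T^{1/p}$.

### 6.2. Two classes with the same Hellinger distances

Let $\tilde e$ be a standard exponential variable. Let $\mathcal P^+$ and $\mathcal P^-$ consist of the laws of $\theta+(\tilde e-1)$ and $\theta-(\tilde e-1)$, respectively, for $\theta\in[0,1]$. In both classes, the mean is $\theta$ and the squared Hellinger distance is $1-e^{-|\theta-\theta'|/2}$.

**Proposition 3.** *For $T\ge K$, the minimax regret has order $K$ for $\mathcal P^+$ and order $K\log(eT/K)$ for $\mathcal P^-$.*

Consequently, no quantity that depends only on values and pairwise Hellinger distances can characterize minimax regret for all classes. The testing cost distinguishes these two classes because it treats the two errors in (1) differently.

### 6.3. Differential privacy

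Let $\pi(\mathbf a\mid\mathbf z)$ be the probability that a policy produces the actions $\mathbf a\in[K]^T$ when it receives the observations $z_1,\ldots,z_T$ in that order. The policy is *$\varepsilon$-private* if

$$
\pi(\mathbf a\mid\mathbf z)\le e^\varepsilon\pi(\mathbf a\mid\mathbf z')
$$

for every $\mathbf a$, whenever $\mathbf z$ and $\mathbf z'$ differ in one entry. This is the usual pure differential privacy of the action sequence with respect to the rewards of one round. A test is $\varepsilon$-private if changing one observation changes each of $\varphi$ and $1-\varphi$ by a factor of at most $e^\varepsilon$.

Define $V_K^\varepsilon(T)$ and $\Gamma_k^\varepsilon$ by allowing only $\varepsilon$-private policies and tests.

**Theorem 3.**

*(i) Under Assumption 1, the upper bound in (5) holds for $V_K^\varepsilon$ and $\Gamma_k^\varepsilon$. If $\mathcal Z$ is finite, so does the lower bound.*

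*(ii) For the class of all laws on $[0,1]$, with the mean as value, and for all $K\ge2$, $T\ge1$, and $\varepsilon\in(0,1]$,*

$$
V_K^\varepsilon(T)\asymp\min\Big\{T,\ \sqrt{KT}+\frac K\varepsilon\log\Big(e+\frac{\varepsilon T}K\Big)\Big\}.
$$

*The same rate holds for Bernoulli rewards.*

The policy in (ii) is explicit: each test compares a sum of observations, perturbed by Laplace noise, with a threshold. As $T/K\to\infty$, privacy costs only a constant factor precisely when $\varepsilon$ is at least of order $\sqrt{K/T}\log(T/K)$.

## Appendix A. Remaining proofs

### A.1. Least favorable priors and the lower bound

We use the following form of the classical minimax theorem for tests.

**Lemma 2.** *Suppose $\mathcal P_k$ is dominated and $0\le n<m_k(s,x,\delta)$. There is a finitely supported prior $\rho$ on the lower set such that every $n$-sample test satisfying the first line of (1) has $\int P^n\varphi\,\rho(dP)>1/16$.*

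*Proof.* Let $\nu$ dominate the class. Let $\Phi\subset L^\infty(\nu^n)$ be the set of tests satisfying the first line of (1). This set contains the constant 1, is convex, and is weak-* compact. Each map $\varphi\mapsto P^n\varphi$ is weak-* continuous.

As $P$ ranges over the lower set, the closed sets $\{\varphi\in\Phi:P^n\varphi\le1/16\}$ have empty intersection. By compactness, finitely many of them, indexed by $P_1,\ldots,P_r$, already have empty intersection. The compact convex set $\{(P_i^n\varphi)_{i\le r}:\varphi\in\Phi\}$ is therefore disjoint from $(-\infty,1/16]^r$. A strictly separating linear functional can be taken to have nonnegative coefficients that sum to one. These coefficients define $\rho$. ∎

*Proof of Proposition 1.* Put $h=64v/T$. For each $k\in A$, choose any $x_k\ge h$, and set $\delta_k=h/(16x_k)$ and $m_k=m_k(s,x_k,\delta_k)$. It suffices to prove that $\sum_kx_km_k\le32v$.

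Let $B=\{k\in A:m_k\ge1\}$. We may assume that $B$ is nonempty. Give every arm in $A\setminus B$ a fixed law with value $s$. For $k\in B$, put

$$
n_k=\min\{m_k-1,\lfloor T/2\rfloor\},
$$

and let $\rho_k$ be the prior from Lemma 2 for $n_k$ observations. Draw the laws of the arms in $B$ independently from these priors. In the resulting random instance, the known arm is optimal, and each $k\in B$ has gap at least $x_k/2$.

Fix $k\in B$. The event $\{\tilde n_k>n_k\}$ depends on the observations of arm $k$ only through the first $n_k$ of them. Let $\varphi_k$ be its probability as a function of those observations, averaged over the other arms and the policy's randomization. By independence, $\varphi_k$ does not depend on the law of arm $k$.

Suppose we instead give arm $k$ a law $Q$ from its upper set. Its value then exceeds every other value by at least $x_k/2$. On the event $\{\tilde n_k\le n_k\}$, at least $T/2$ pulls go to other arms. Hence

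$$
v\ge\frac{x_k}2\cdot\frac T2\cdot Q^{n_k}(1-\varphi_k),
$$

which is equivalent to $Q^{n_k}(1-\varphi_k)\le\delta_k$.

Lemma 2 now gives $\mathbb P(\tilde n_k>n_k)>1/16$ in the random instance. The average regret in that instance is at most $v$, so

$$
v>\frac1{32}\sum_{k\in B}x_k(n_k+1).
$$

If $n_k=\lfloor T/2\rfloor$ for some $k$, the right side exceeds $hT/64=v$, a contradiction. Thus $n_k+1=m_k$ for every $k\in B$, and the claim follows. ∎

### A.2. Trials and index errors

*Proof of Lemma 1.* Suppose $M$ is even and each of $M$ independent tests errs with probability at most $\eta$. At least half of them err with probability at most $\binom{M}{M/2}\eta^{M/2}\le(4\eta)^{M/2}$.

The first claim follows with $\eta=1/16$ and $M_j\ge4$. For the second, take $\eta=h/(16x_j)$. If $j\le0$, the bound equals $4^j/16$. If $j>0$, it equals $4^{-2^{j+1}}\le4^{-j-2}$. ∎

*Proof of Proposition 2.* Every trial uses fresh observations, so Lemma 1 holds conditionally on all earlier trials. We prove both bounds for the first $R$ trials and then let $R\to\infty$ by monotone convergence.

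*Step 1: returns to a scale.* Consider two trials at scale $j$. Either the first one fails, or it passes and the scale moves to $j+1$. In the second case, a trial at scale $j+1$ must fail before the process returns to $j$. Thus a failure at scale $j$ or $j+1$ occurs at or after the first trial and before the second. This failure lowers the index by at least $x_{j+1}\ge x_j/2$.

*Step 2: underestimation.* Call a trial at $(c,j)$ *exposed* if $c-x_j\le\mu$. Let $\tilde a_j$ count the exposed trials at scale $j$, and let $\tilde f_j$ count those that fail. The initial index is at least $\mu$, and a failure that is not exposed leaves the index above $\mu$. Together with Lemma 1, this gives

$$
(\mu-\tilde c_{R+1})_+\le\sum_jx_j\tilde f_j,
\qquad
\mathbb E[\tilde f_j]\le\delta_j\,\mathbb E[\tilde a_j].
$$

Step 1 associates a distinct failure with each pair of consecutive exposed trials at scale $j$. From the second exposed trial onward, the index is at most

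$$
\mu+x_j-x_{j+1}\le\mu+x_{j+1}.
$$

All the associated failures except possibly the first are therefore exposed. Hence

$$
\tilde a_j\le2+\tilde f_j+\tilde f_{j+1}.
$$

Let $a=\sup_j\mathbb E[\tilde a_j]$, which is at most $R$. Since $\delta_j\le1/16$, we have $a\le2+a/8$, and thus $a\le16/7$. It follows that

$$
\mathbb E[(\mu-\tilde c_{R+1})_+]\le\frac{16}7\sum_jx_j\delta_j
\le\frac h7\Big(\sum_{i\ge0}2^{-i}+\sum_{j\ge1}4^{-j}\Big)=\frac h3.
$$

*Step 3: overestimation.* If $y>L$, then $\tilde n(y)=0$, so assume that $2h\le y\le L$. The trials with $\tilde c_r\ge\mu+y$ form an initial segment of the process. Call a trial at $(c,j)$ in this segment *coarse* if $c-\mu<2x_j$, and *fine* otherwise. Let $\tilde w^{\rm c}$ and $\tilde w^{\rm f}$ be the total weights of the coarse and fine trials.

A coarse trial has $x_j>y/2\ge h$, so $j<0$ and $w_j=4\gamma/x_j$. It starts with $0<c-\mu<2x_j$. By Step 1, there are at most four coarse trials at each scale. Summing a geometric series gives

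$$
\tilde w^{\rm c}\le\sum_{j:\,x_j>y/2}\frac{16\gamma}{x_j}\le\frac{64\gamma}y.
$$

A fine trial has $j>-J$, because $2x_{-J}>L\ge c-\mu$. After such a trial, the weight doubles with probability at most $1/16$ and otherwise halves. Its conditional expected change is at most

$$
\Big(\frac1{16}-\frac{15}{32}\Big)w_j=-\frac{13}{32}w_j.
$$

After a coarse trial, the weight increases by at most $w_j$. Membership in the segment and the type of a trial are both determined before the trial starts. We sum the changes over the segment and use that the final weight is nonnegative:

$$
0\le w_{-J}+\mathbb E[\tilde w^{\rm c}]-\frac{13}{32}\mathbb E[\tilde w^{\rm f}].
$$

Finally, $w_{-J}=4\gamma/x_{-J}<8\gamma/L\le8\gamma/y$. The expected number of observations in the segment is therefore at most

$$
\mathbb E[\tilde w^{\rm c}+\tilde w^{\rm f}]\le\Big(64+\frac{32}{13}\cdot72\Big)\frac\gamma y<\frac{250\gamma}y.
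$$

This proves the second bound. ∎

### A.3. Reduction to one arm

*Proof of Corollary 1.* For real $t>0$, let $G(t)=\inf_{h>0}\{th+\Gamma(h)\}$. Theorem 1 gives $V_K(T)\asymp KG(T/K)$ and $V_2(n)\le1000\,G(n)$.

A policy facing a known arm with value $s$ can simulate observations from a law in the class with that value. It can therefore run any two-armed policy, so $V^{\rm one}(n)\le V_2(n)$.

Conversely, take $v>V^{\rm one}(n)$. Proposition 1 with one unknown arm gives $\Gamma(s,64v/n)\le32v$ for every $s\in I$. Hence $G(n)\le96v$. We conclude that $V^{\rm one}(n)\asymp V_2(n)\asymp G(n)$.

It remains to note that $G(t)\le G(\lceil t\rceil)\le2G(t)$ for $t\ge1$. ∎

### A.4. Convex classes

We use a classical result of Birgé (1984) and Le Cam (1986, Section 16.4). Suppose that two convex sets of laws are dominated by a $\sigma$-finite measure and that $\mathrm H^2(P,Q)\ge d$ for every $P$ in the first set and $Q$ in the second. Then, for every $n$, there is an $n$-sample test between the sets whose two error probabilities are uniformly at most $(1-d)^n$.

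*Proof of Theorem 2.*

*Step 1: scaling.* We claim that

$$
d_k(\theta x)\le\theta^2d_k(x),\qquad 0<\theta\le1.
\tag{8}
$$

Given $P,Q\in\mathcal P_k$, let $M=(P+Q)/2$. Write $dP=(1-f)\,dM$ and $dQ=(1+f)\,dM$, where $|f|\le1$. The laws $(1\mp\theta f)\,dM$ are mixtures of $P$ and $Q$, and their values differ by $\theta(\mu_k(Q)-\mu_k(P))$. Their squared Hellinger distance is $\int g(\theta^2f^2)\,dM$, where $g(t)=1-\sqrt{1-t}$. Since $g$ is convex and $g(0)=0$, this is at most $\theta^2\mathrm H^2(P,Q)$. This proves (8).

*Step 2: upper bound.* Fix $h>h^\star$. Each $d_k$ is nondecreasing, so $\sum_k1/d_k(h)\le T$. The upper and lower sets in (1) are convex, and $d_k(x)\le1$ when both are nonempty. For $x\ge h$ and $\delta\le1/16$, the cited result gives

$$
m_k(s,x,\delta)\le\frac{1+\log(1/\delta)}{d_k(x)}.
$$

Writing $x=th$ and using (8), we obtain

$$
\Gamma_k(h)\le\frac h{d_k(h)}\sup_{t\ge1}\frac{1+\log(16t)}t\le\frac{4h}{d_k(h)}.
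$$

Theorem 1 yields $V_K(T)\le2005\,Th$. Now let $h\downarrow h^\star$.

*Step 3: lower bound.* Take $v>V_K(T)$, put $h=64v/T$, and let $s$ be the midpoint of $I$. Consider any $P,Q\in\mathcal P_k$ with $\mu_k(Q)-\mu_k(P)\ge2h$. The average $c$ of their values lies in the interior of $I$. Hence some $S\in\mathcal P_k$ has value $2s-c$.

The laws $P'=(P+S)/2$ and $Q'=(Q+S)/2$ lie in the lower and upper sets at level $s$ and width $h$. Joint convexity gives $\mathrm H^2(P',Q')\le\mathrm H^2(P,Q)/2$. If an $(s,h,1/16)$-test uses $n$ observations, then the standard comparison of total variation and Hellinger distance gives

$$
(7/8)^2\le\mathrm{TV}(P'^n,Q'^n)^2\le1-\big(1-\mathrm H^2(P',Q')\big)^{2n}\le n\,\mathrm H^2(P,Q).
$$

Thus $\Gamma_k(s,h)\ge3h/(4d_k(2h))$. By (7), $\sum_k1/d_k(2h)\le4T/3$. By (8), $\sum_k1/d_k(3h)\le T$. Hence $h^\star\le3h=192v/T$, and we let $v\downarrow V_K(T)$.

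For a common class, $d(h)\ge K/T$ holds exactly when no pair with $\mathrm H^2(P,Q)<K/T$ has a value difference of at least $h$. This gives the stated expression for $h^\star$. ∎

*Calculation for the example.* Here $I=(-1,1)$. Fix an exponent $p$, and put $q=p/(p-1)\ge2$. With $M$ and $f$ as in Step 1, Hölder's inequality and $g(t)\ge t/2$ give

$$
\mu(Q)-\mu(P)=2\int zf\,dM\le2\Big(\int f^2dM\Big)^{1/q}\le3\big(\mathrm H^2(P,Q)\big)^{1/q}.
$$

Hence $d(x)\ge(x/3)^q$.

For the reverse bound, compare the point mass at zero with the law that moves mass $t$ from zero to $t^{-1/p}$. Their means differ by $t^{1/q}$, and their squared Hellinger distance is at most $t$. Under both laws, replace the observation $\tilde z$ by $(1-\eta)\tilde z+\eta\tilde v$, where $\tilde v$ is independent and uniform on $[-1,1]$. This produces densities, preserves the moment bound, and does not increase the distance. Letting $\eta\downarrow0$ and $t\downarrow x^q$ gives $d(x)\le x^q$ for $x<1$. The two bounds imply $h_0\le h^\star\le3h_0$.

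### A.5. The two exponential classes

*Proof of Proposition 3.* Only widths $x\le1$ contribute to (2).

For $\mathcal P^+$, let the test fail exactly when some observation is below $s+x/2-1$. It never fails on the upper set, and it passes with probability at most $e^{-nx}$ on the lower set. Together with (3), this gives $1\le\Gamma(h)\le1+\log16$ for $h<1$. By (6), the regret has order $K$.

For $\mathcal P^-$, let the test pass exactly when some observation exceeds $s-x/2+1$. It never passes on the lower set, and it fails with probability at most $e^{-nx}$ on the upper set. Hence $\Gamma(h)\le1+\log(16/h)$ for $h\le1$.

Conversely, the laws $P,Q\in\mathcal P^-$ with means 0 and 1 satisfy $Q\ge e^{-1}P$ as measures. A $(1/2,1,h/16)$-test must therefore have $h/16\ge(15/16)e^{-n}$. This gives $\Gamma(h)\ge\log(15/h)$ for $h\le1$. The function $Th+K\log(15/h)$ is minimized at $h=K/T$, while $h>1$ gives $Th>T\ge K\log(eT/K)$. The claim follows from (6). ∎

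### A.6. Private policies

*Proof of Theorem 3(i).* Run Algorithm 1 with private tests. The regret analysis is unchanged, so we need only verify privacy. A list of outcomes of the completed tests determines the action sequence. It also determines which test is applied to which rounds, and these sets of rounds are disjoint. Given $\mathbf z$, the probability of the list is a product with one factor per test. Changing one observation changes at most one factor, by a ratio of at most $e^\varepsilon$. Summing over the lists that produce $\mathbf a$ proves privacy. For $h\ge L$, we use a constant policy.

For the lower bound, the private tests on a finite space form a compact convex set that contains the constants. Lemma 2 therefore holds for private tests. It remains to check that the test $\varphi_k$ in the proof of Proposition 1 is private.

Fix the observation sequences of all arms and an action sequence $\mathbf a$. Changing one observation of arm $k$ changes at most one observation received along $\mathbf a$. The probability of $\mathbf a$ thus changes by a factor of at most $e^\varepsilon$. Sum this inequality over the action sequences with more than $n_k$ pulls of arm $k$, and separately over the remaining ones. Averaging over the other observations proves the claim for $\varphi_k$ and $1-\varphi_k$. The rest of the proof of (5) is unchanged. ∎

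*Proof of Theorem 3(ii).* For the upper bound, let the test pass when $\sum_{i=1}^n\tilde z_i+\tilde\xi\ge ns$, where $\tilde\xi$ is an independent Laplace variable with scale $1/\varepsilon$. This test is $\varepsilon$-private. An error requires either the centered sum or the noise to deviate by at least $nx/4$ in a specified direction. By Hoeffding's inequality, each error probability is at most

$$
e^{-nx^2/8}+\tfrac12e^{-\varepsilon nx/4}.
$$

For $\delta\le1/16$, it suffices to take $n=\lceil(8/x^2+4/(\varepsilon x))\log(2/\delta)\rceil$. Only widths $x\le1$ contribute to (2), so for $h\le1$,

$$
\Gamma^\varepsilon(h)\le\frac{29}h+\frac4\varepsilon\log\frac{32}h.
$$

If $\varepsilon T\ge K$, apply part (i) with $h=\max\{\sqrt{K/T},K/(\varepsilon T)\}\le1$. This bounds the regret by a constant multiple of $\sqrt{KT}+(K/\varepsilon)\log(e+\varepsilon T/K)$. The trivial bound $T$ always holds, and it covers the case $\varepsilon T<K$.

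For the lower bound, restrict attention to Bernoulli rewards, and let $h\le1$. A private $(1/2,1,h/16)$-test satisfies

$$
\frac h{16}\ge1-\varphi(1,\ldots,1)\ge e^{-\varepsilon n}\big(1-\varphi(0,\ldots,0)\big)\ge\frac{15}{16}e^{-\varepsilon n}.
$$

Hence $\Gamma^\varepsilon(h)\ge\varepsilon^{-1}\log(15/h)$. Part (i) gives

$$
128\,V_K^\varepsilon(T)\ge\min\Big\{T,\ \inf_{0<h\le1}\Big(Th+\frac K\varepsilon\log\frac{15}h\Big)\Big\}
\ge\min\Big\{T,\ \frac K\varepsilon\log\Big(e+\frac{\varepsilon T}K\Big)\Big\}.
$$

For the last inequality, the infimum is at least $T$ if $\varepsilon T\le K$. Otherwise it is attained at $h=K/(\varepsilon T)$.

Finally, the Bernoulli laws with means $(1\pm x)/2$ have squared Hellinger distance at most $x^2$. Theorem 2 therefore gives $V_K^\varepsilon(T)\ge V_K(T)\ge\min\{T,\sqrt{KT}\}/192$. Combining the two lower bounds completes the proof. ∎
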